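# Worst-Case Rates for Proper-Score Active Learning with an Estimation Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence rate of BEMPS, the active learning method of Tan, Du and Buntine. Its implementation averages the acquisition function over a fixed random *estimation pool* of $m$ inputs. We show that $m$ controls the worst-case rate, and that a larger pool can be far worse. The analysis covers finite, well-specified models with exact posteriors, prior entropy at most $H$, and inputs that can be labelled repeatedly.

Suppose class probabilities are bounded away from zero and the Brier or log score is used. For fixed $H$, the worst-case Bayesian regret after $n$ labels then has order $1/m+\min\{\sqrt m/n,\,1/\log n\}$. The best pool size is therefore of order $n^{2/3}$ and gives regret $n^{-2/3}$, whereas random sampling gives $1/n$. For $n\ge H^{51}$ we also determine the dependence on $H$ up to a factor $\sqrt{\log H}$. The $n^{-2/3}$ lower bound extends to the diversity-enhanced batch algorithm with any fixed top fraction below one. In contrast, redrawing a single estimation point at each step attains the minimax rate $H/n$.

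For the Brier score with unrestricted probabilities, we determine the fixed-pool regret up to constants in $n$, $m$ and $H$. The best rate is then $\min\{1,\sqrt{H/n}\}$.

## 1 Introduction

Labels are often the scarcest resource in classification, and active learning (AL) tries to spend them where they help most. A principled approach labels the input that is expected to improve predictions the most. Tan, Du and Buntine [1] measure the improvement with a strictly proper scoring rule, giving the Bayesian Estimate of Mean Proper Scores (BEMPS). They prove that it converges to the true model, but give no rate.

Their theorem concerns an exact expectation over test inputs. Their algorithms replace it by an average over an estimation pool that is drawn once and then kept. This looks like routine Monte Carlo, in which more samples can only help. We ask how far the convergence theorem can be strengthened for these algorithms, and find that the pool size is a statistical parameter with an interior optimum.

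Our first contribution is a set of matching upper and lower bounds in the pool size $m$ and the number of labels $n$, for finite models with exact posteriors. A small pool misses part of the input distribution, at a cost of $1/m$. A large pool gives little credit to a label that mainly predicts its own input, however much that label reveals about the model. With probabilities bounded away from zero and fixed prior entropy, this costs $\sqrt m/n$, up to a ceiling of $1/\log n$. No choice of $m$ then beats $n^{-2/3}$. For the Brier score with unrestricted probabilities, the barrier is $n^{-1/2}$.

Our second contribution is a construction in which BEMPS learns the parameter one short block at a time. It shows that the linear dependence of our upper bound on the prior entropy $H$ is correct up to $\sqrt{\log H}$, once $n$ exceeds a fixed power of $H$.

Our third contribution compares two possible remedies when probabilities are bounded away from zero. Diversifying a batch of top-scoring inputs does not remove the barrier. Redrawing a pool of size one does, and is minimax optimal.

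## 2 Related work

BEMPS [1, 2] extends expected loss reduction [3], and its convergence proof builds on Zhao et al. [4]. With the log score it coincides with the expected predictive information gain [5], which is also estimated from sampled test inputs. Huang et al. [6] develop related objectives for weighted Bregman losses. We know of no earlier bounds for these methods that match in the size of the estimation pool.

The closest rates are for Gaussian models. Hübotter et al. [7] bound the posterior variance on a target set for Gaussian processes under submodularity assumptions, and also discuss sampling the targets. Mussmann [8] gives an approximation ratio for greedy Bayesian linear regression, with a Hadamard construction showing tightness. Our upper bounds need neither Gaussianity nor submodularity.

For discrete models, Golovin et al. [9] show that greedy information gain can be nearly linearly worse, in the number of hypotheses, than the best policy for identifying an equivalence class. In our instances every prediction target can itself be labelled, and the competitor that wins is random sampling.

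Several tools are borrowed. Bounding a learning curve by accumulated information is classical [10]. Comparing regret with information through the trace and Frobenius norm of a matrix follows Russo and Van Roy [11]. The passage from the pool to the population is a standard PAC-Bayes argument [12]. Parities are the usual hard case for learners guided by correlations [13], and our chain of parities is in the spirit of staircase functions [14].

## 3 BEMPS with an estimation pool

A *problem* consists of a finite input set with distribution $P$, a finite parameter set with prior $\pi$, and vectors $p_\theta(x)=\Pr(\cdot\mid\theta,x)$ over $K\ge2$ classes. The true $\theta$ is drawn from $\pi$. As in the convergence theorem of [1], any input may be selected any number of times, and labels are independent given $\theta$.

Write $L_t$ for the first $t$ labelled examples and $p_L(x)$ for the posterior mean of $p_\theta(x)$. Parameters with identical predictions can be merged, so identifiability is no restriction.

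Let $D$ be the Bregman divergence of a strictly proper score. The regret and the point-wise acquisition function of [1] are
$$Q(L)=\mathbb E_{x\sim P}\,\mathbb E_{\theta\mid L}\,D\big(p_\theta(x),p_L(x)\big),$$
$$\Delta Q(x\mid L,x')=\mathbb E_{y\sim p_L(x)}\,D\big(p_{L\cup\{(x,y)\}}(x'),p_L(x')\big).$$
The estimation pool $X=(x'_1,\dots,x'_m)$ is drawn i.i.d. from $P$, independently of $\theta$. At each step BEMPS (Algorithm 2 of [1]) labels an input maximising
$$\Delta Q_X(x\mid L)=\frac1m\sum_{i=1}^m\Delta Q(x\mid L,x'_i).$$

Fix $0\le\eta<1/K$ and consider problems whose class probabilities are all at least $\eta$. We assume throughout that, on such probability vectors,
$$\alpha\|p-q\|^2\le D(p,q)\le\beta\|p-q\|^2\tag{1}$$
for constants $\alpha,\beta>0$, where the norm is Euclidean. The Brier score (CoreMSE) satisfies (1) for every $\eta\ge0$, with $\alpha=\beta=1$. The log score (CoreLog) satisfies it for $\eta>0$, with $\alpha=1$ and $\beta=1/\eta$.

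Let $R(n,m,H)$ be the supremum of $\mathbb E\,Q(L_n)$ over all such problems with prior entropy at most $H$ nats. The worst problem may depend on $n$ and $m$. We always take $n\ge2$, $m\ge1$ and $H\ge3$.

All bounds hold for every tie-breaking rule. The positive constants $c,C$ depend only on $K,\eta,\alpha,\beta$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

### 3.1 Convergence Rates with a Fixed Pool

We start with the benchmark, which is standard. All proofs are in Appendices A and B.

**Lemma 1 (Minimax rate).** *Every selection rule has worst-case expected regret at least $c\min\{1,H/n\}$. Labelling i.i.d. draws from $P$ achieves $C\min\{1,H/n\}$.*

For BEMPS the rate is different. Define
$$\psi(h)=\min\left\{1,\ \frac Hm+\min\left\{\frac{h\sqrt m}{n},\ \frac H{\log n}\right\}\right\}.$$

**Theorem 1 (Probabilities bounded away from zero).** *Let $\eta>0$. Then*
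$$c\,\psi(1)\le R(n,m,H)\le C\,\psi(H).$$
*If $n\ge H^{51}$, then also $R(n,m,H)\ge c\,\psi\big(H/\sqrt{\log H}\big)$.*

For fixed $H$ the two sides match for all $n$ and $m$. To optimise over the pool size, take $m=\lceil n^{2/3}\rceil$ in the upper bound and use $a+b\ge a^{1/3}b^{2/3}$ in the lower bound. For $n\ge H^{51}$ this gives
$$\frac{c\,H\,n^{-2/3}}{(\log H)^{1/3}}\ \le\ \inf_m R(n,m,H)\ \le\ C\,H\,n^{-2/3}.$$

At the other extreme, $R\asymp\min\{1,H/\log n\}$ for all $m\ge n^2$. Estimating the acquisition function more accurately can thus turn a polynomial rate into a logarithmic one.

The term $H/m$ does not vanish as $n\to\infty$. This is consistent with the theorem of [1], which uses the exact expectation.

Rare labels make the effect of a large pool stronger.

**Theorem 2 (Unrestricted probabilities).** *Let $\eta=0$, so that (1) is required on the whole simplex, as holds for the Brier score. Then*
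$$R(n,m,H)\asymp\min\left\{1,\ \frac Hm+\min\left\{\frac mn,\ \frac H{\log n}\right\}\right\}.$$
*In particular, $\inf_m R(n,m,H)\asymp\min\{1,\sqrt{H/n}\}$.*

### 3.2 Batch Diversity and Redrawn Pools

Algorithm 3 of [1] keeps the top fraction $T$ of the unlabelled data according to $\Delta Q_X$, and then picks a diverse batch from it by clustering. Call a batch rule a *top-$T$ rule* if it labels $x$ only when the inputs scoring strictly higher than $x$, at the start of the batch, have probability at most $T$. With unlimited unlabelled data, Algorithm 3 is such a rule.

**Theorem 3 (Diverse batches).** *Let $0<T<1$. For every fixed pool size $m$ and every batch size, each top-$T$ rule has worst-case expected regret at least $c(1-T)\,n^{-2/3}$ after $n$ labels.*

A different change does help. Let $R^\circ(n,m,H)$ be the worst-case regret when BEMPS draws a new independent pool before each label.

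**Theorem 4 (Redrawn pools).** *Let $\eta>0$. Then $R^\circ(n,m,H)\le C\min\{1,H\sqrt m/n\}$, so $m=1$ is minimax optimal up to a constant. If $m\ge8\log(2n)$, then*
$$R^\circ(n,m,H)\ge c\min\{1,\ \sqrt m/n,\ H/\log n\}.$$

Redrawing removes the cost of a small pool, but the cost of a large one remains. With $m=1$ the method still maximises over all candidate inputs, and it needs only one point-wise evaluation for each.

## 4 Hard instances

**Scalar problems.** Let $u$ be the uniform vector on the $K$ classes, $d=(1,-1,0,\dots,0)$ and $s=(1/K-\eta)/2$. A *scalar problem* has
$$p_\theta(x)=u+s\,f_x(\theta)\,d,\qquad |f_x|\le1.$$
Its probabilities are at least $\max\{\eta,1/(2K)\}$. Define
$$\Gamma(x)^2=\frac1m\sum_{i=1}^m\operatorname{Cov}(f_x,f_{x'_i})^2,$$
where covariances are taken under the current posterior. Appendix B shows that $\Delta Q_X(x\mid L)\asymp\Gamma(x)^2$. Hence there is a constant $\kappa\ge1$ such that
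$$\Gamma(x)<\Gamma(\tilde x)/\kappa\quad\Longrightarrow\quad\Delta Q_X(x\mid L)<\Delta Q_X(\tilde x\mid L).\tag{2}$$

Our main instances join two scalar problems with independent parameters and disjoint input sets, each set having probability $1/2$. The *hidden part* carries the regret. The *decoy* keeps BEMPS away from it.

**The hidden part.** Let $r$ be the least integer with $N=2^r-1\ge20n^5$, and let $\rho=\min\{1,H/(4r)\}$. The inputs are the $N$ non-zero vectors $z\in\mathbb F_2^r$, all equally likely.

With probability $\rho$, the parameter is a uniform $\omega\in\mathbb F_2^r$ and $f_z=A(-1)^{\omega\cdot z}$, where $0<A\le1$. Otherwise $f_z=0$ for all $z$. The entropy is at most $\log2+\rho r\le H/2$.

The $f_z$ are uncorrelated with variance $\varepsilon=\rho A^2$. A hidden input therefore earns credit only from its own copies in the pool.

**Decoys.** A decoy is a scalar problem of entropy at most $H/2$. Call a run on the joined problem *restricted* if it maximises $\Delta Q_X$ over decoy inputs only. The decoy has *strength* $\gamma$ if, in every restricted run, with probability at least $1/3$ there is at each of the first $n$ steps a decoy input with $\Gamma\ge\gamma$.

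**Lemma 2 (Blocking).** *Suppose a decoy has strength $\gamma$, with either a fixed or a redrawn pool. For a suitable $A$, BEMPS on the joined problem has*
$$\mathbb E\,Q(L_n)\ge c\min\{1,\ H/\log n,\ \gamma\sqrt m,\ \gamma n\}.$$

The simplest decoy has one input, with $f=\sigma/\sqrt{20n}$ for a uniform sign $\sigma$.

**Lemma 3 (One-bit decoy).** *This decoy has strength $1/(80n)$ for a fixed pool of any size, and for redrawn pools of size $m\ge8\log(2n)$.*

**The chain decoy.** To gain a factor close to $H$, the decoy should attract BEMPS to only a few bits at a time. Set
$$\ell=\lceil32\log_2H\rceil,\quad k=\Big\lfloor\frac H{2\ell}\Big\rfloor,\quad\delta=2^{-\ell/8},\quad b^2=\frac{k\log(1/\delta)}{8n},\quad a=\frac b{800\kappa}.$$
The parameter consists of independent uniform blocks $\xi_1,\dots,\xi_k\in\{\pm1\}^\ell$. Put $\xi_0=(1,\dots,1)$ and $\chi_S(v)=\prod_{i\in S}v_i$. There are three kinds of input.

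| Kind | Index | Function $f$ |
|---|---|---|
| bit | $j\in[k],\ i\in[\ell]$ | $b\,\xi_{j,i}$ |
| check | $j\in[k],\ v\in\{\pm1\}^\ell$ | $b\,\delta^{-2}\,\mathbf 1[\xi_j=v]$ |
| sum | $S\subseteq[\ell],\ i\in[\ell]$ | $aF_{S,i}$, where $F_{S,i}=\sum_{j=1}^k\chi_S(\xi_{j-1})\,\xi_{j,i}$ |

Within the decoy, the bit and check inputs share probability $1/(100m)$. The sum inputs share the rest equally.

Learning block $j$ barely changes predictions on the sum inputs until block $j-1$ is known. BEMPS therefore works through the blocks in order, using weak bit inputs. Once a block has a likely value, the check inputs remove its remaining uncertainty. This keeps the sum inputs, which carry information on all blocks at once, from being selected.

**Lemma 4 (Chain decoy).** *There is a constant $H_0$ such that, if $H\ge H_0$, $n\ge H^{51}$ and the pool is fixed with $m\ge H^{34}$, the chain is a decoy of strength $cH/(n\sqrt{\log H})$.*

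## 5 Conclusion

For finite models and scores satisfying (1), no fixed estimation pool lets BEMPS match random sampling in the worst case. At fixed prior entropy, the best rate is $n^{-2/3}$ when probabilities are bounded away from zero, and $n^{-1/2}$ when they are unrestricted. In the first case, one redrawn estimation point gives the optimal rate $1/n$.

These are worst-case results for exact posteriors, and they do not predict performance on a particular dataset or with a small ensemble. Theorem 1 leaves a gap of $\sqrt{\log H}$ for $n\ge H^{51}$, and a larger gap in $H$ for smaller $n$. We have not optimised the exponent 51.

## Appendix A: Proofs of the upper bounds

Pools and tie-breaking reveal nothing about $\theta$ beyond the labelled data. The posterior given the whole history is therefore $\Pr(\theta\mid L_t)$, and posterior means are martingales.

### A.1 One step of BEMPS

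By Bayes' theorem, observing $(x,y)$ changes the posterior mean of any function $\varphi(\theta)$ by
$$\operatorname{Cov}\big(p_\theta(y\mid x),\varphi\big)\big/p_L(y\mid x).\tag{3}$$
Combining this with (1) gives
$$\alpha W(x,x')\le\Delta Q(x\mid L,x')\le\beta W(x,x'),\qquad W(x,x')=\sum_y\frac{\|\operatorname{Cov}(p_\theta(y\mid x),p_\theta(x'))\|^2}{p_L(y\mid x)}.\tag{4}$$
Labels with $p_L(y\mid x)=0$ have zero covariance and are omitted.

Let $V(x\mid L)=\mathbb E_{\theta\mid L}\|p_\theta(x)-p_L(x)\|^2\le1$. Write $V(L)$ and $V_X(L)$ for its averages over $P$ and $X$, and $Q_X(L)$ for the regret averaged over $X$. By (1), $Q\asymp V$ and $Q_X\asymp V_X$. In particular $Q\le\beta$. By the law of total variance, $\mathbb EV(L_t)$ is non-increasing in $t$, and so is $\mathbb EV_X(L_t)$ for a fixed pool.

For probability vectors, Pinsker's inequality gives $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2\ge\|p-q\|^2$. So labelling $x$ lowers the expected posterior entropy by at least $V(x\mid L)$. For any selection rule, with $x_t$ the input selected given $L_t$,
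$$\sum_{t=0}^{n-1}\mathbb E\,V(x_t\mid L_t)\le H.\tag{5}$$
For random sampling this gives $\mathbb EV(L_n)\le H/n$, the upper bound of Lemma 1.

Let $\Sigma$ be the posterior covariance matrix of
$$\Phi(\theta)=m^{-1/2}\big(p_\theta(x'_1),\dots,p_\theta(x'_m)\big)\in\mathbb R^{Km}.$$
Then $\|\Phi\|\le1$ and $V_X(L)=\operatorname{tr}\Sigma\le\sqrt{Km}\,\|\Sigma\|_F$.

The input $x$ selected by BEMPS scores at least as highly as the average member of $X$. Using (4) and $p_L\le1$,
$$\Delta Q_X(x\mid L)\ge\alpha\|\Sigma\|_F^2\ge\alpha V_X(L)^2/(Km).\tag{6}$$
For scalar $\varphi$, Cauchy–Schwarz gives $\|\operatorname{Cov}(\varphi,\Phi)\|^2\le\operatorname{Var}(\varphi)\|\Sigma\|_{\rm op}\le\operatorname{Var}(\varphi)\|\Sigma\|_F$. If $\eta>0$, then (4) yields
$$\Delta Q_X(x\mid L)\le(\beta/\eta)\,V(x\mid L)\,\|\Sigma\|_F.$$
Comparing with (6),
$$V(x\mid L)\ge\frac{\alpha\eta}{\beta}\|\Sigma\|_F\ge\frac{c\,V_X(L)}{\sqrt m}.\tag{7}$$

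A redrawn pool is independent of $L_t$, so $\mathbb EV_X(L_t)=\mathbb EV(L_t)\ge\mathbb EV(L_n)$. Now (5) and (7) prove the upper bound of Theorem 4.

### A.2 Regret on a fixed pool

We prove three bounds on $\mathbb EV_X(L_n)$.

**(i)** If $\eta>0$, then (5), (7) and monotonicity give $\mathbb EV_X(L_n)\le CH\sqrt m/n$.

**(ii)** For any $\eta\ge0$, let $q_t=\mathbb EQ_X(L_t)$. The expected decrease of $Q_X$ in one step is $\Delta Q_X$. By (6) and Jensen's inequality, $q_{t+1}\le q_t-cq_t^2/m$. Thus $1/q_{t+1}\ge1/q_t+c/m$ whenever $q_{t+1}>0$. It follows that $\mathbb EV_X(L_n)\le Cm/n$.

**(iii)** For any $\eta\ge0$, summing the first inequality of (6) gives $\sum_{t<n}\mathbb E\|\Sigma_t\|_F^2\le\beta/\alpha$. So $\mathbb E\|\Sigma_t\|_F\le C/\sqrt n$ for some $t<n$.

The set $\Theta_0=\{\theta:\pi(\theta)\ge n^{-1/2}\}$ has at most $\sqrt n$ elements. Markov's inequality applied to $\log(1/\pi(\theta))$ gives $\Pr(\theta\notin\Theta_0)\le2H/\log n$. Let $\Pi$ be the orthogonal projection onto the span of $\Phi(\Theta_0)$. Then
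$$\operatorname{tr}\Sigma_t=\operatorname{tr}(\Pi\Sigma_t)+\operatorname{tr}((I-\Pi)\Sigma_t)\le n^{1/4}\|\Sigma_t\|_F+\Pr(\theta\notin\Theta_0\mid L_t).$$
Hence $\mathbb EV_X(L_n)\le Cn^{-1/4}+2H/\log n\le CH/\log n$.

### A.3 From the pool to the population

For a pair $(\theta,\theta')$, let $Z(x)=\frac12\|p_\theta(x)-p_{\theta'}(x)\|^2\in[0,1]$, with averages $Z_P$ and $Z_X$. Put $Y(\theta,\theta')=m(Z_P/2-Z_X)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_X\,e^{Y(\theta,\theta')}\le1$. Therefore
$$M=\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')\,e^{Y(\theta,\theta')}$$
has mean at most one.

Now draw $\theta,\theta'$ independently from the posterior given $X$ and $L_n$. Each has marginal law $\pi$, and
$$Y(\theta,\theta')\le\log M-\log\pi(\theta)-\log\pi(\theta').$$
So $\mathbb EY\le2H$. The conditional means of $Z_P$ and $Z_X$ are $V(L_n)$ and $V_X(L_n)$, which gives
$$\mathbb EV(L_n)\le2\,\mathbb EV_X(L_n)+4H/m.$$
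With (i) and (iii) this is the upper bound of Theorem 1. With (ii) and (iii) it is the upper bound of Theorem 2. ∎

## Appendix B: Proofs of the lower bounds

In a scalar problem, $1/(2K)\le p_L(y\mid x)\le1$. So (4) gives $\Delta Q_X\asymp\Gamma^2$, and (1) gives $Q(L)\asymp\mathbb E_{x\sim P}\operatorname{Var}(f_x)$.

If $L'$ is $L$ together with a new label at $x$, then (3) and $4Ks^2\le1$ give
$$\mathbb E\big[(\mathbb E[\varphi\mid L'])^2\,\big|\,L\big]\le(\mathbb E[\varphi\mid L])^2+\operatorname{Cov}(\varphi,f_x)^2.\tag{8}$$

### B.1 Independent signs

**Lower bound in Lemma 1.** This is the usual hypercube argument. Take $k=\lfloor H\rfloor$ equally likely inputs with $f_i=a\sigma_i$, where the $\sigma_i$ are independent uniform signs and $a^2=\min\{1,k/(2n)\}$.

The posterior is a product, so a label at $i$ changes only the posterior mean $\mu_i$ of $\sigma_i$. By (8), $\sum_i\mathbb E\mu_i^2\le na^2\le k/2$ after $n$ labels. Thus $\mathbb EQ(L_n)\ge ca^2$. ∎

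**The cost of a small pool.** Take $k=\min\{\lfloor H\rfloor,m\}$ and inputs $0,\dots,k$ with $f_i=\sigma_i$. The entropy is $(k+1)\log2\le H$. Give each $i\ge1$ probability $1/(4m)$, and give the rest to input $0$.

The posterior is always a non-degenerate product. So inputs in $X$ have positive scores and all other inputs score zero. Each $i\ge1$ lies outside $X$ with probability at least $3/4$, and is then never labelled. For every $\eta\ge0$, therefore,
$$R(n,m,H)\ge ck/m\ge c\min\{1,H/m\}.\tag{9}$$

### B.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Let $m_*=\min\{m,n^2\}$, and let $M_z$ be the number of copies of the hidden input $z$ in a pool. The sum $\sum_zM_z(M_z-1)$ has mean at most $m^2/N$. By Markov's inequality, it exceeds $m^2/n^4$ with probability at most $1/(20n)$. So with probability at least $19/20$, every pool used in the run satisfies
$$M_z/m\le1/m+1/n^2\le2/m_*\quad\text{for all }z.$$

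Choose $A$ so that $\varepsilon=\min\{\rho,\gamma\sqrt{m_*}/(2\kappa)\}$. Until a hidden input is labelled, the hidden parameter keeps its prior and is independent of the decoy. On the event above, during this time,
$$\Gamma(z)=\varepsilon\sqrt{M_z/m}<\gamma/\kappa.$$

Couple the actual run with a restricted run that agrees with it until it first selects a hidden input. With probability at least $1/3-1/20$, both the event above and the event in the definition of strength hold. By (2) and induction on the steps, no hidden input is then selected, so $Q(L_n)\ge c\varepsilon$. Finally, $\rho\ge c\min\{1,H/\log n\}$. ∎

**Lemma 3.** Let $\mu_t=\mathbb E[\sigma\mid L_t]$. By (8), $\mathbb E\mu_n^2\le1/20$. By Doob's inequality, $\max_{t\le n}\mu_t^2<1/2$ with probability at least $9/10$.

With probability at least $1/2$, the decoy fills at least a quarter of every pool used. For a fixed pool this follows from symmetry. For redrawn pools it follows from Hoeffding's inequality, because $ne^{-m/8}\le1/2$.

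Both events hold with probability at least $2/5$, and then
$$\Gamma\ge\frac12\cdot\frac{1-\mu_t^2}{20n}\ge\frac1{80n}.\qquad∎$$

### B.3 Proof of Lemma 4

We take $H_0$ large in terms of $\kappa$. Note that $H^{-4}/2\le\delta\le H^{-4}$, $2^{-\ell}=\delta^8$ and $cH/n\le b^2\le H/n$. Since $n\ge H^{51}$, all three kinds of function are bounded by one. The entropy is $k\ell\log2\le H/2$.

**The pool.** With probability at least $0.99$, the pool contains no bit or check input. There are $N_0=\ell2^\ell\le2\ell H^{32}$ sum inputs, and $m\ge H^{34}$. By Chernoff's bound, with probability at least $0.99$ each of them has pool frequency between $1/(4N_0)$ and $1/N_0$.

Condition on a pool with both properties. For a decoy input $x$, define
$$g(x)^2=2^{-\ell}\sum_{S,i}\operatorname{Cov}(f_x,F_{S,i})^2,\qquad g^*=\max_xg(x).$$
Then
$$\frac{a\,g(x)}{2\sqrt\ell}\le\Gamma(x)\le\frac{a\,g(x)}{\sqrt\ell}.$$
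By (2), a restricted run never selects an input with $g(x)<g^*/(2\kappa)$.

**The state of the run.** Let $\pi_j$ be the posterior law of $\xi_j$, viewed as a vector. We track an *active* block $J$, initially $1$, and write $w=\max_v\pi_J(v)$. When a label makes $w>1-\delta$, we *close* block $J$, record its mode $v_J$, and increase $J$ by one. Put
$$\mathrm{err}=\sum_{1\le j<J}\big(1-\pi_j(v_j)\big).$$

Call the state *good* if $J\le k$, $\mathrm{err}\le20k\delta$, and every label so far came from a bit or check input of a block that was active or closed at the time. In a good state the posterior is a product over blocks, the blocks after $J$ are uniform, and $w\le1-\delta$.

**Claim.** *In a good state:*

1. *$g^*\ge b/128$.*
2. *The selected input is a bit or check input of a block $j\le J$.*
3. *If $w\le\delta^3$, it is not a check input of block $J$.*

*Proof.* Let $f_x$ depend only on $\xi_j$, where $j\ge J$. Terms of $F_{S,i}$ before the $j$th are independent of $f_x$. Each term after the $j$th contains an independent uniform sign. Hence
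$$\operatorname{Cov}(f_x,F_{S,i})=\mathbb E[\chi_S(\xi_{j-1})]\operatorname{Cov}(f_x,\xi_{j,i}).$$
Parseval's identity states that $2^{-\ell}\sum_S(\mathbb E\chi_S(\xi_{j-1}))^2=\|\pi_{j-1}\|^2$, so
$$g(x)=\|\pi_{j-1}\|\cdot\|\operatorname{Cov}(f_x,\xi_j)\|.\tag{10}$$
Here $1/2\le\|\pi_{J-1}\|\le1$, while $\|\pi_{j-1}\|\le\sqrt w$ for $j>J$. We also use
$$\operatorname{Cov}(\mathbf 1[\xi_j=v],\xi_j)=\pi_j(v)\,(v-\mathbb E\xi_j).\tag{11}$$

*The best input.* Let $M=\max_i\|\operatorname{Cov}(\xi_{J,i},\xi_J)\|$. By (10), the bit inputs of block $J$ give $g^*\ge bM/2$.

Suppose first that $w\le\delta$. Then $\xi_J$ has at least $\ell/8$ bits of entropy, so some coordinate has at least $1/8$ bit. The binary entropy in bits is at most $2\sqrt{p(1-p)}$, which is the standard deviation of the sign. Thus $M\ge1/64$ and $g^*\ge b/128$.

Suppose next that $\delta<w\le1-\delta$, and let $v$ be the mode of $\pi_J$. Then $\|v-\mathbb E\xi_J\|_1\ge2(1-w)$ and $2w(1-w)\ge\delta$. By (10) and (11), the check input $(J,v)$ gives $g^*\ge b/(2\delta\sqrt\ell)$.

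Part 1 holds in both cases. For large $H_0$, both cases also give $b\sqrt w<g^*/(2\kappa)$.

*Later blocks.* For $j>J$, a bit input has $g\le b\sqrt w$. A check input has $g\le b\delta^6\sqrt\ell\sqrt w\le b\sqrt w$. Neither is selected.

*Sum inputs.* Let $x=(S,i)$. Replace each closed block by the constant $v_j$. This moves the posterior by at most $\mathrm{err}$ in total variation. As $|F_{S,i}|\le k$, each covariance between two of the functions $F$ changes by at most $6k^2\,\mathrm{err}$. So $g(x)/a$ changes by at most $120k^3\delta\sqrt\ell\le1$.

After the replacement, terms with $j<J$ are constant, and terms with different indices are uncorrelated. Thus
$$\operatorname{Cov}(F_{S,i},F_{S',i'})=\pm\operatorname{Cov}(\xi_{J,i},\xi_{J,i'})+\mathbf 1[i=i']\sum_{j>J}\mathbb E\chi_{S\triangle S'}(\xi_{j-1}).$$
The triangle inequality and Parseval's identity now give, for the actual posterior,
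$$\frac{g(x)}a\le1+M+\sum_{j>J}\|\pi_{j-1}\|\le M+2+k\delta^4\le M+3\le\frac{386\,g^*}b.$$
The last step uses $g^*\ge bM/2$ and $g^*\ge b/128$. Since $a=b/(800\kappa)$, we get $g(x)<g^*/(2\kappa)$. This proves part 2.

*Early checks.* If $w\le\delta^3$, then (10) and (11) show that every check input of block $J$ has $g\le2b\delta\sqrt\ell<b/(256\kappa)$. This proves part 3. ∎

Stop the run at its first state that is not good. By part 2, this can happen only because $\mathrm{err}>20k\delta$ or because all blocks have closed. We bound the two probabilities in turn.

**Closed blocks stay accurate.** Posterior probabilities are martingales, and closing a block adds less than $\delta$ to $\mathrm{err}$. So $\mathrm{err}+(k-J+1)\delta$ is a non-negative supermartingale starting at $k\delta$. By Ville's maximal inequality, $\mathrm{err}$ ever exceeds $20k\delta$ with probability at most $1/20$.

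**Blocks close slowly.** When block $J$ becomes active, $Z=\|\pi_J\|^2$ equals $\delta^8$. While $Z\le\delta^6$ we have $w\le\delta^3$. By the claim, each label then either comes from a bit input of block $J$ or leaves $\pi_J$ unchanged.

For a bit input, $|\operatorname{Cov}(\mathbf 1[\xi_J=v],f_x)|\le2b\,\pi_J(v)$. Summing (8) over $v$ shows that the conditional mean of $Z$ grows by at most a factor $1+4b^2$ per step.

Let $t_0=\lceil n/k\rceil\le2n/k$. Apply Ville's inequality to $Z(1+4b^2)^{-t}$, with $t$ counted from activation and the process stopped when $Z>\delta^6$. The probability that $Z$ exceeds $\delta^6$ within $t_0$ steps is at most
$$\delta^2e^{4b^2t_0}\le\delta.$$
A block cannot close before $Z$ exceeds $\delta^6$. Since $kt_0\ge n$, all blocks close within $n$ steps with probability at most $k\delta$.

Altogether, with probability at least $1-0.02-1/20-k\delta\ge1/3$, the pool has both properties and the state is good at each of the first $n$ steps. At each of these steps, part 1 gives
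$$\max_x\Gamma(x)\ge\frac{ab}{256\sqrt\ell}\ge\frac{cH}{n\sqrt{\log H}}.\qquad∎$$

### B.4 Lower bounds in Theorems 1, 3 and 4

**Theorems 1 and 4.** Lemmas 2 and 3 give expected regret at least $c\min\{1,\sqrt m/n,H/\log n\}$. For redrawn pools this is the lower bound of Theorem 4. For a fixed pool, combining it with (9) gives $R\ge c\,\psi(1)$.

Now let $n\ge H^{51}$ and $h=H/\sqrt{\log H}$.

- If $H<H_0$, then $\psi(h)\le H_0\,\psi(1)$.
- If $m<H^{34}$, then $m^{3/2}\le n$. So $h\sqrt m/n\le H/m$, and (9) suffices.
- Otherwise, combine Lemmas 2 and 4 with (9).

In each case $R\ge c\,\psi(h)$. ∎

**Theorem 3.** Put $\tau=(1-T)/2$. First take two inputs with independent signs $f_i=\sigma_i$ and probabilities $1-\tau/m$ and $\tau/m$. With probability at least $1/2$, the second input is absent from $X$. The first then always scores strictly higher and has probability above $T$. So the second is never labelled, and the expected regret is at least $c\tau/m$.

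Next join the hidden part and the one-bit decoy with probabilities $\tau$ and $1-\tau$. The probability estimates of B.2 still hold. On the events used there, the single decoy input scores strictly higher than every hidden input at every step, and its probability exceeds $T$. No hidden input is labelled, so the expected regret is at least $c\tau\min\{1,\sqrt m/n,H/\log n\}$.

Use the first problem if $m\le n^{2/3}$ and the second otherwise. ∎

### B.5 Lower bound in Theorem 2

In view of (9), it remains to prove $R\ge c\min\{1,m/n,H/\log n\}$.

We use the following case of [15, Theorem 4.6.1]. There is an absolute constant $C_1\ge1$ such that, with probability at least $1-2e^{-t^2}$, all singular values of an $m\times q$ matrix of independent uniform signs lie within $C_1(\sqrt q+t)$ of $\sqrt m$.

Let $q=\lfloor\min\{m,n\}/(16C_1^2)\rfloor$. If $q<4$, then $\min\{1,m/n\}\le C/n$ and Lemma 1 suffices. Otherwise put
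$$\rho=\min\{1,H/(2\log q)\},\qquad\lambda=q/(4n).$$
The parameter is $0$ with probability $1-\rho$, and is otherwise uniform on $[q]$. Its entropy is at most $\log2+H/2\le H$. There are two kinds of input.

- A *probe* $j\in[q]$ returns class 1 with probability $\lambda\mathbf 1[\theta=j]$, and class 2 otherwise. The probes share probability $1/(100m)$.
- The vectors $z\in\{\pm1\}^q$ share the remaining probability equally. They are scalar inputs with $f_z(j)=Az_j$ and $f_z(0)=0$.

Put $\varepsilon=\rho A^2$. Take $t=2$ in the cited bound. With probability at least $0.9$, the pool contains no probe and its sign matrix has all singular values in $[\sqrt m/2,3\sqrt m/2]$. For such a pool, every posterior and every function $\varphi(\theta)$ satisfy
$$\frac1m\sum_i\operatorname{Cov}(\varphi,f_{x'_i})^2\asymp A^2\sum_{j=1}^q\operatorname{Cov}(\varphi,\mathbf 1[\theta=j])^2.\tag{12}$$

Suppose that at most $n$ labels have been taken, all from probes and all of class 2. Each removed at most $\lambda\rho/q$ of unnormalised posterior mass, so at most $\rho/4$ was removed in total. The posterior masses $w_j$ of the values $j\in[q]$ therefore satisfy
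$$w_j\le\frac{4\rho}{3q}\le\frac13,\qquad\sum_jw_j\ge\frac{3\rho}4.\tag{13}$$

For the probe with the largest $w_j$, the class-1 term of (4) together with (12) gives
$$\Delta Q_X(j\mid L)\ge c\,\frac{\lambda^2A^2w_j^2(1-w_j)^2}{\lambda w_j}\ge\frac{c\lambda\varepsilon}q.$$
For a vector $z$ we have $|\operatorname{Cov}(f_z,\mathbf 1[\theta=j])|\le2Aw_j$. So (4), (12) and (13) give
$$\Delta Q_X(z\mid L)\le C\varepsilon^2/q.$$

Choose $A$ so that $\varepsilon=\min\{\rho,c'\lambda\}$ for a small enough constant $c'$. The next input is then again a probe. By (13), it returns class 1 with probability at most $1/(3n)$.

With probability at least $0.9\cdot2/3$, all $n$ labels thus come from probes and are of class 2. In that case (13) gives
$$Q(L_n)\ge c\,\mathbb E_z\operatorname{Var}(f_z)=cA^2\sum_jw_j(1-w_j)\ge c\varepsilon\ge c\min\Big\{1,\frac mn,\frac H{\log n}\Big\}.$$

For the last statement of the theorem, take $m=\lceil\sqrt{Hn}\rceil$ in the upper bound. In the lower bound, use $H/m+m/n\ge2\sqrt{H/n}$ and $H/\log n\ge\sqrt{H/n}$. ∎
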